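# Cautious optimization that never gets worse: Minimax regret of monotone descent for convex polynomial costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize an unknown cost from noisy measurements, under the requirement that no measured point has a higher true cost than its predecessor. The cost is a convex combination-of-features model on a compact convex set: it is convex, and it lies in the span of $k$ known polynomials of bounded degree. The initial information certifies one strict descent step. We determine the worst-case regret after $T$ measurements, for large $k$ and $T$ and up to an additive start-up term. For independent noise that is uniform on a known interval, it is of order $k^2\ln T$, and monotonicity holds for every noise realization. For Gaussian noise, with guarantees in high probability and up to logarithmic factors, it is $k^{5/4}\sqrt T$ if the horizon is known and $k^{3/2}\sqrt T$ if it is not. Each rate exceeds its unconstrained counterpart by a power of $k$. The upper bounds need no excitation or conditioning assumptions, and the lower bounds already hold for linear costs.

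## I. Introduction

When a plant is tuned while it runs, the operator pays the true cost of every point that is tried. A natural safety requirement is that performance never deteriorates, not even during exploration. It is not obvious that this is compatible with learning. Informative points are those whose cost is uncertain, and such a point can only be visited if it lies well below the current one. Every experiment therefore uses up part of the remaining descent, which cannot be recovered. We ask whether the optimum can be reached in this way, and at what price.

*Literature review:* Our starting point is the cautious optimization framework of Eising and Cortés [1], [2], who minimize the worst case over all linearly parameterized functions consistent with the data. Their online method gives nonincreasing upper bounds at the iterates and converges under uniform noise. Its measurements, however, are taken on a fixed pattern around each iterate, and the guarantee does not cover those points. Sample efficiency and other noise distributions are left open in [1].

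Convergence rates of set-membership estimates under excitation are studied in [3], [4]. Without excitation, Xu and Li [5] obtain regret $O(k^3\ln(kT))$ for linear contextual bandits with tightly bounded noise. For Gaussian linear bandits the optimal regret is $k\sqrt T$ up to logarithms [6], [7]. None of these works requires monotonicity.

Several related constraints have been considered. Stage-wise safe bandits [8], [9] compare each action with an externally given baseline, which does not tighten as the learner improves. Monotone policy improvement [10] concerns successive policies, not the actions used to evaluate them. Sufficient conditions for safe descent in experimental optimization are developed in [11]. Closest in spirit are [12], [13], where the *decisions* must be monotone in each coordinate and the optimal dependence on $T$ is found for scalar or separable costs. We are not aware of earlier minimax results on the dimension dependence when the *cost* must be monotone.

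*Statement of contributions:* We consider convex polynomial costs of degree at most $m$ with $k$ parameters, given one certified descent step of size $s$. The worst-case regret is as follows.

| Noise | Unconstrained | Monotone, $T$ known | Monotone, $T$ unknown |
|---|---|---|---|
| Uniform | $O(k^{3/2}\ln T)$ | $\Theta(k^2\ln T)$ | $\Theta(k^2\ln T)$ |
| Gaussian | $\tilde\Theta(k\sqrt T)$ | $\tilde\Theta(k^{5/4}\sqrt T)$ | $\tilde\Theta(k^{3/2}\sqrt T)$ |

The last two columns are our contribution. Constants depend on $m$, and the Gaussian guarantees hold with high probability. The upper bounds carry an additive start-up term that is polynomial in $k/s$, with a logarithmic factor in the Gaussian case. The lower bounds require $k$ to be large and $T$ to be at least polynomial in $k$.

The upper bounds (Theorems IV.2 and IV.3) come from exploring along level curves of the worst-case bound of [1], one planar slice at a time. The lower bounds (Theorem V.3) come from a dissipation inequality, which limits the information that any monotone procedure can collect in terms of its regret.

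## II. Problem statement

Let $\mathcal S\subset\mathbb R^n$ be compact and convex, and let $b=(\phi_1,\dots,\phi_k)^\top$ collect $k\ge2$ known basis functions. Write $\phi^\gamma=\gamma^\top b$. The true cost is $\hat\phi=\phi^{\hat\gamma}$, where $\hat\gamma$ lies in a known compact set $\Gamma_0$, obtained for instance from earlier data. We put $\phi^*=\min_{\mathcal S}\hat\phi$ and call $\hat\phi(z)-\phi^*$ the *gap* of $z$. The oscillation $\operatorname{osc}_{\mathcal R}$ of a function is its maximum minus its minimum over $\mathcal R$.

Following [1], for compact $\Gamma\subseteq\Gamma_0$ we define the worst-case bounds and the *uncertainty* by
$$\phi^+(z)=\max_{\gamma\in\Gamma}\phi^\gamma(z),\qquad \phi^-(z)=\min_{\gamma\in\Gamma}\phi^\gamma(z),\qquad U(z)=\phi^+(z)-\phi^-(z).$$
Here $\Gamma$ is always the current set of consistent parameters. It only shrinks, so $U$ only decreases.

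**Assumption 1 (Convex polynomial model).** The basis functions are polynomials of degree at most $m\ge1$. For each $\gamma\in\Gamma_0$, the function $\phi^\gamma$ is convex on $\mathcal S$ and $\operatorname{osc}_{\mathcal S}\phi^\gamma\le1$.

**Assumption 2 (One certified descent step).** We know $z_0,c_0\in\mathcal S$ and $s\in(0,1]$ such that $\phi^\gamma(z_0)-\phi^\gamma(c_0)\ge s$ for all $\gamma\in\Gamma_0$.

At time $t=1,2,\dots$, a *procedure* selects $z_t\in\mathcal S$ using past measurements and possibly a random seed. It then observes $y_t=\hat\phi(z_t)+w_t$.

**Assumption 3 (Noise model).** The $w_t$ are independent. Either all are uniform on $[-1,1]$, in which case we set $\alpha=1$, or all are standard Gaussian, in which case we set $\alpha=2$.

The uniform case is the random noise model of [1] with one sample per batch. A run is *monotone* if
$$\hat\phi(z_0)\ge\hat\phi(z_1)\ge\hat\phi(z_2)\ge\cdots,$$
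and its *regret* is $\mathrm{Reg}_T=\sum_{t=1}^T(\hat\phi(z_t)-\phi^*)$. In a monotone run, the gap of $z_T$ is at most $\mathrm{Reg}_T/T$.

**Remark II.1 (Initial information).** Assumption 2 cannot simply be dropped. Take linear costs, $z_0=0$, and let $\mathcal S$ and $\Gamma_0$ be balls centered at the origin. Measurements at $z_0$ reveal nothing, and any other point is worse than $z_0$ for half of the parameters. •

**Problem 1 (Monotone descent).** Under Assumptions 1–3:

(a) reduce the uncertainty on a whole sublevel set, using only a nonincreasing sequence of true costs;

(b) design monotone procedures with small regret;

(c) determine the smallest regret that a monotone procedure can guarantee.

Below, $C$ denotes constants that depend only on $m$ and may change from line to line.

## III. Monotone exploration

This section solves Problem 1(a) under Assumption 1. To *resolve* a point $z$ to precision $\rho\in(0,1]$ means to measure repeatedly at $z$ until we have a closed interval $I$ of length at most $\rho$ for $\hat\phi(z)$. We then replace $\Gamma$ by $\{\gamma\in\Gamma:\phi^\gamma(z)\in I\}$. Throughout the section we suppose that each interval contains the true value, so that $\hat\gamma\in\Gamma$. All arguments are then deterministic.

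### A. Propagation of uncertainty

We use two classical facts about a polynomial $p$ of degree at most $m$ on $[0,1]$, namely Markov's inequality and a consequence of Lagrange interpolation.

**(P1)** $|p'|\le m^2\operatorname{osc}_{[0,1]}p$.

**(P2)** If $|p|\le\varepsilon$ at $m+1$ points of $[0,1]$ with mutual distances at least $h$, then $|p|\le(m+1)h^{-m}\varepsilon$ on $[0,1]$.

Since $U=\max_{\gamma,\gamma'\in\Gamma}|\phi^{\gamma-\gamma'}|$, fact (P2) also holds for $U$ along any segment. The next lemma combines two known results.

**Lemma III.1 (Few points control the uncertainty).** *Each compact $\mathcal R\subseteq\mathcal S$ contains points $a_1,\dots,a_M$, with $M\le4k$, such that $\max_{\mathcal R}U\le3\sqrt k\,\max_iU(a_i)$ for every $\Gamma$.*

*Proof.* Work in the span of $b(\mathcal R)$, of dimension $k'\le k$. The Kiefer–Wolfowitz theorem [14] gives finitely many $a_i\in\mathcal R$ and probability weights $\pi_i$ such that $\Sigma=\sum_i\pi_ib(a_i)b(a_i)^\top$ satisfies $b(z)^\top\Sigma^{-1}b(z)\le k'$ on $\mathcal R$, with equality at each $a_i$. By [15, Thm. 3.1] there are weights $\pi_i'\ge0$, at most $4k'$ of them nonzero, such that $\Sigma'=\sum_i\pi_i'b(a_i)b(a_i)^\top$ satisfies $\Sigma\preceq\Sigma'\preceq9\Sigma$. Taking the trace of $\Sigma^{-1}\Sigma'$ gives $\sum_i\pi_i'\le9$. Hence, for any vector $g$ and any $z\in\mathcal R$,
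$$(g^\top b(z))^2\le k'\,g^\top\Sigma'g\le9k\max_{i:\,\pi'_i>0}(g^\top b(a_i))^2 .$$
Apply this to $g=\gamma-\gamma'$. ∎

We also need to count informative points. The following volume argument is in the spirit of eluder dimension bounds [16]. We apply it on triangles, where the dimension involved does not depend on $k$. Put $D=(m+1)^2$.

**Lemma III.2 (Informative points in a triangle).** *Let $\mathcal T\subseteq\mathcal S$ be a possibly degenerate triangle on which $U\le\bar U$, and let $0<\omega\le\bar U$. Suppose that $\zeta_1,\dots,\zeta_N\in\mathcal T$ are resolved in this order, possibly with other resolutions in between. Suppose also that $\zeta_j$ has uncertainty $\eta_j\ge\omega$ when it is selected and is resolved to precision $\eta_j/(2D)$. Then $N\le D\log_2(2D\bar U/\omega)$.*

*Proof.* The restrictions to $\mathcal T$ of polynomials of degree at most $m$ form a space of dimension at most $D$. Let $\mathcal B$ be its unit ball in the supremum norm, and define the symmetric convex bodies
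$$\mathcal K_0=\bar U\mathcal B,\qquad \mathcal K_j=\{p\in\mathcal K_{j-1}:|p(\zeta_j)|\le\eta_j/(2D)\}.$$
When $\zeta_j$ is selected, $\mathcal K_{j-1}$ contains all differences of consistent functions. Thus some $p\in\mathcal K_{j-1}$ has $p(\zeta_j)=\eta_j$.

Slice $\mathcal K_{j-1}$ according to the value of $p(\zeta_j)$, and let $a$ be the suitably normalized volume of the central section. The body contains a double cone over this section, so $\operatorname{vol}\mathcal K_{j-1}\ge2\eta_ja/D$. By the Brunn–Minkowski inequality the central section is the largest, so $\operatorname{vol}\mathcal K_j\le\eta_ja/D$. The volume therefore at least halves at each step. Since $\mathcal K_N\supseteq\frac{\omega}{2D}\mathcal B$, the claim follows. ∎

### B. Surveying a region

Let $0<G\le1$ and $A\ge1$. A *$(G,A)$-configuration* $(\mathcal R,x,c)$ consists of a compact convex set $\mathcal R\subseteq\mathcal S$ containing a minimizer of $\hat\phi$, and points $x,c\in\mathcal R$, such that
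$$\phi^\gamma(x)-\phi^\gamma(c)\ge G\quad\text{and}\quad\operatorname{osc}_{\mathcal R}\phi^\gamma\le AG\qquad\text{for all }\gamma\in\Gamma .$$
In particular, every point of $\mathcal R$ has gap at most $AG$.

The next result learns $\hat\phi$ on all of $\mathcal R$ while descending from $x$ and staying above $c$. The parameter $\tau$ is the fraction of the remaining height that is spent on each exploratory point.

**Theorem III.3 (Monotone survey).** *There is $K=K(m)\ge1$ with the following property. Let $(\mathcal R,x,c)$ be a $(G,A)$-configuration and let $0<\tau\le1/(Kk)$. Then there is a number $\Lambda=\Lambda(m,k,A,\tau)$ with*
$$1\le\Lambda\le K(A/\tau)^{K\tau k}\tag{1}$$
*and a finite adaptive sequence of resolutions in $\mathcal R$, starting at $x$, such that:*

1. *The true costs of the points are nonincreasing and at least $\hat\phi(c)+G/\Lambda$.*
2. *The first $m+1$ points use a precision $\rho\ge\tau G/(KA^m\Lambda)$.*
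3. *There are at most $Kk\ln(A/\tau)$ further points. For each of them there is $H\in[G/\Lambda,G]$ such that its true cost is at most $\hat\phi(c)+2H$ and it uses a precision $\rho\ge\tau H/K$.*
4. *At the end, $U\le K\sqrt k\,\tau(A^2\Lambda)^mG$ on $\mathcal R$.*

*Proof.* We take $K\ge16D$. Enlarging $K$ only weakens the statement. Define
$$h=\frac1{4m^2A},\qquad J=\Big\lceil2D\Big(m+1+\log_2\frac{6AD}\tau\Big)\Big\rceil,\qquad\Lambda=\frac{2^{m+1}}{(1-\tau)^{4kJ}},\qquad\omega=\frac{\tau G}\Lambda .$$
Then $J\le C\ln(A/\tau)$ and $\log_2\Lambda\le m+1+8\tau kJ$, which gives (1). Since $8\tau kD\le1/2$, we also have
$$D\log_2(6AD\Lambda/\tau)\le J.\tag{2}$$

*Step 1: The segment from $c$ to $x$.* Let $p(u)=\hat\phi(c+u(x-c))$. By (P1),
$$p(u)\ge p(1)-G/4\ge p(0)+3G/4\qquad\text{for }u\in[1-h,1].$$
Since $p$ is convex, it is increasing on this interval. Resolve the points with $u=1-jh/m$, for $j=0,\dots,m$ in this order, to precision $\omega(h/m)^m/(m+1)$. Their costs decrease and item 2 holds. By (P2), $U\le\omega$ on the segment $[c,x]$.

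Let $\ell$ be the value of $\phi^+(c)$ at this moment. From now on, $\ell-\omega\le\phi^\gamma(c)\le\ell$ for all consistent $\gamma$, and $U\le\omega+2AG\le3AG$ on $\mathcal R$. Since $\omega<G/4$, all costs so far exceed $\ell+G/2$.

*Step 2: Level curves.* Take $a_1,\dots,a_M\in\mathcal R$ from Lemma III.1. In the triangle with vertices $c,x,a_i$, consider the points
$$\zeta_i(u,\lambda)=c+u\big((1-\lambda)x+\lambda a_i-c\big),\qquad u\in[0,1],\ \lambda\in[0,h].$$
By (P1) on the segment $[x,a_i]$, each consistent $\gamma$ satisfies
$$\phi^\gamma(\zeta_i(1,\lambda))\ge\phi^\gamma(x)-G/4>\ell+G/2 .$$
Let $H\in(0,G/2]$. The continuous convex function $u\mapsto\phi^+(\zeta_i(u,\lambda))$ is below $\ell+H$ at $u=0$ and above it at $u=1$. It therefore equals $\ell+H$ at exactly one value $u(\lambda)$. The map $\lambda\mapsto u(\lambda)$ is bounded and has a closed graph, so it is continuous. Hence
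$$\psi(\lambda)=U\big(\zeta_i(u(\lambda),\lambda)\big)$$
is continuous on $[0,h]$, and $\psi(0)\le\omega$ by Step 1. Both $u(\cdot)$ and $\psi$ depend on the current $i$, $H$ and $\Gamma$.

*Step 3: The exploration rule.* Start with $H=G/2$ and make $m+1$ passes, halving $H$ between consecutive passes. In each pass, do the following for $i=1,\dots,M$:

> While $\max\psi>\tau H$: choose $\lambda$ with $\psi(\lambda)=\tau H$, resolve $\zeta_i(u(\lambda),\lambda)$ to precision $\tau H/(2D)$, and replace $H$ by $(1-\tau)H$.

As long as no index $i$ has been used for more than $J$ resolutions in total, we have
$$H\ge2^{-m-1}(1-\tau)^{4kJ}G=G/\Lambda .$$
Then $\psi(0)\le\omega\le\tau H$, and the required $\lambda$ exists by the intermediate value theorem. Suppose that some index is the first to be used $J+1$ times. Lemma III.2 with $\bar U=3AG$ then contradicts (2). The rule is therefore well defined, makes at most $4kJ$ resolutions, and keeps $H\ge G/\Lambda$ throughout.

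A selected point has $\phi^+=\ell+H$ and $U=\tau H$, so its true cost lies in
$$[\ell+(1-\tau)H,\ \ell+H].\tag{3}$$
The next point has cost at most $\ell+(1-\tau)H$. Since $\hat\phi(c)\le\ell\le\hat\phi(c)+\omega$, items 1 and 3 follow.

*Step 4: The final uncertainty.* Fix $i$ and $\lambda\in[0,h]$. Let $H_j$ be the value of $H$ when the loop for $i$ ends in pass $j$. At that moment, $\zeta_i(u(\lambda),\lambda)$ has uncertainty at most $\tau H_j\le\tau G$, and its true cost lies in (3) with $H=H_j$.

Because $H_{j+1}\le H_j/2$, these $m+1$ costs differ pairwise by at least $G/(4\Lambda)$. By (P1), the corresponding values of $u$ differ pairwise by at least $h/\Lambda$. At the end of the survey, (P2) thus gives
$$U(\zeta_i(1,\lambda))\le(m+1)(\Lambda/h)^m\tau G .$$
Apply (P2) once more on $[x,a_i]$, with nodes $\lambda=0,h/m,\dots,h$. This gives $U(a_i)\le(m+1)^2(m\Lambda/h^2)^m\tau G$, and Lemma III.1 yields item 4. ∎

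### C. Passing to a smaller scale

A survey provides enough information to set up the next one.

**Lemma III.4 (Zooming in).** *Suppose that a survey of a $(G,A)$-configuration ends with $U\le\varepsilon$ on $\mathcal R$, and let $0<2\varepsilon\le G'\le G/(3\Lambda)$. Without further measurements, one can find a $(G',3)$-configuration $(\mathcal R',x',c')$ in which $c'$ has gap at most $2\varepsilon$. No point of $\mathcal R'$ has a higher true cost than the last point measured.*

*Proof.* Let $g$ be any consistent function. All consistent functions are within $\varepsilon$ of $g$ on $\mathcal R$. Let $c'$ minimize $g$ over $\mathcal R$ and define
$$\mathcal R'=\{z\in\mathcal R:g(z)\le g(c')+2G'\}.$$
This set is compact and convex. Since $|g(c')-\phi^*|\le\varepsilon$, the gap of $c'$ is at most $2\varepsilon$, and $\mathcal R'$ contains every minimizer of $\hat\phi$ in $\mathcal R$. On $\mathcal R'$, each consistent function oscillates by at most $2G'+2\varepsilon\le3G'$.

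By Theorem III.3, the last point $z$ has gap at least $G/\Lambda\ge3G'$, which proves the final claim. It also gives $g(z)\ge g(c')+3G'-2\varepsilon\ge g(c')+2G'$. Hence some $x'\in[c',z]$ has $g(x')=g(c')+2G'$. For consistent $\gamma$ we get $\phi^\gamma(x')-\phi^\gamma(c')\ge2G'-2\varepsilon\ge G'$. ∎

## IV. Online monotone descent

We solve Problem 1(b) by alternating surveys and zooms. By Theorem III.3 and Lemma III.4, such a run is monotone whenever all intervals are correct. It remains to choose the parameters and count measurements.

**Lemma IV.1 (Cost of a resolution).** *Under uniform noise, a point can be resolved to precision $\rho$ with at most $8/\rho$ measurements in expectation, and the interval is correct for every noise sequence in $[-1,1]$. Under Gaussian noise, the $i$-th resolution can be done with $\lceil18\rho^{-2}\ln(4i^2/\beta)\rceil$ measurements, in such a way that all intervals are correct with probability at least $1-\beta$.*

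*Proof.* In the uniform case, intersect the intervals $[y_t-1,y_t+1]$. The length drops below $\rho$ once one noise sample has exceeded $1-\rho/2$ and another has fallen below $-1+\rho/2$. Each of these waiting times has mean $4/\rho$. In the Gaussian case, the sample mean is off by more than $\rho/3$ with probability at most $\beta/(2i^2)$, and we sum over $i$. ∎

We enlarge each interval slightly to have rational endpoints. The choices in Section III then depend on countably many histories, so no measurability issue arises. If a wrong interval makes a later step impossible, the procedure stays at its current point.

*Start-up.* All our procedures begin in the same way. The triple $(\mathcal S,z_0,c_0)$ is an $(s,1/s)$-configuration. Put $X=k/s\ge2$ and survey it with $\tau=X^{-q}$. If $q=q(m)$ is large enough, then $\tau\le1/(Kk)$ and (1) gives
$$\Lambda\le K\exp\big(K(q+1)X^{1-q}\ln X\big)\le2K .$$
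For such $q$, the final uncertainty is also at most $K(2K)^mX^{2m+1-q}s\le s/(12K)$. Lemma III.4 therefore provides a $(G_1,3)$-configuration with $G_1=s/(6K)$. The start-up resolves at most $(k/s)^C$ points, each with $\rho\ge(k/s)^{-C}$.

**Theorem IV.2 (Monotone descent under bounded noise).** *Under Assumptions 1 and 2 there is a procedure whose run is monotone for every noise sequence in $[-1,1]$. If the noise is independent and uniform, then for all $\hat\gamma\in\Gamma_0$ and all $T\ge1$,*
$$\mathbb E\,\mathrm{Reg}_T\le(k/s)^C+Ck^2\ln T .$$

*Proof.* After the start-up, repeat the following loop: survey with $A=3$ and $\tau=1/(K_1k)$, then zoom to $G'=G/(3\Lambda k^{1/4})$. Here $K_1\ge4K(m+2)$ depends only on $m$. By (1),
$$\Lambda^{m+2}\le K^{m+2}(3K_1k)^{1/4}.$$
The uncertainty bound $\varepsilon=K\sqrt k\,\tau(9\Lambda)^mG$ therefore satisfies
$$\frac{2\varepsilon}{G'/\Lambda}=6\cdot9^mKk^{3/4}\tau\Lambda^{m+2}\le8\cdot9^mK^{m+3}K_1^{-3/4}\le1$$
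if $K_1$ is large enough. Hence Lemma III.4 applies. Moreover, from the second survey of the loop onward, $c$ has gap at most $G/\Lambda$. Note also that $\Lambda\le Ck$.

The start-up and the first survey of the loop contribute at most $(k/s)^C$ to the expected regret. Consider any later survey. Its first $m+1$ points have gap at most $3G$ and take at most $C\Lambda/(\tau G)$ measurements in expectation, so they contribute at most $Ck^2$. Each further point has gap at most $G/\Lambda+2H\le3H$ and takes at most $8K/(\tau H)$ measurements in conditional expectation, so it contributes at most $Ck$. There are at most $Ck\ln k$ such points. The survey thus contributes at most $Ck^2\ln k$.

Each zoom divides $G$ by at least $k^{1/4}$, so at most $1+4\ln T/\ln k$ surveys of the loop have $G\ge1/T$. The other surveys have gaps at most $3/T$ and contribute at most $3$ up to time $T$. Summing proves the bound. ∎

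The randomness of the noise affects only the speed of this procedure. Both monotonicity and the bound $3G$ on the current gap hold for all noise sequences in $[-1,1]$.

A survey at scale $G$ determines the cost to an accuracy of about $G/\sqrt k$. Under Gaussian noise, a procedure that knows the horizon can profit from this by ending with one large step.

**Theorem IV.3 (Monotone descent under Gaussian noise).** *Let Assumptions 1 and 2 hold, let the noise be independent and standard Gaussian, and let $\beta\in(0,1/2)$. Put $L_T=\ln(2T/\beta)$.*

1. *There is a procedure such that, for every $\hat\gamma\in\Gamma_0$, with probability at least $1-\beta$ the run is monotone and*
$$\mathrm{Reg}_T\le(k/s)^CL_T+C(k\ln k)^{3/2}\sqrt{TL_T}\qquad\text{for all }T\ge1.$$
2. *For each $T$ there is a procedure such that, for every $\hat\gamma\in\Gamma_0$, with probability at least $1-\beta$ the run is monotone and*
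$$\mathrm{Reg}_T\le(k/s)^CL_T+Ck^{5/4}\ln k\,\sqrt{TL_T}.$$

*Proof.* Put $\kappa=k\ln k$. After the start-up, repeat the following loop: survey with $A=3$ and $\tau=1/(K_2\kappa)$, then zoom to $G'=G/(6K)$. If $K_2=K_2(m)$ is large enough, then $\tau\le1/(Kk)$, inequality (1) gives $\Lambda\le2K$, and the final uncertainty is at most
$$\varepsilon=K(18K)^m\frac{\sqrt k\,G}{K_2\kappa}\le\frac G{12K}.$$
Hence Lemma III.4 applies.

Suppose that all intervals are correct. A resolution begun by time $T$ takes at most $C\rho^{-2}L_T$ measurements. A survey at scale $G$ has at most $C\kappa$ points, each with gap at most $3G$ and $\rho\ge G/(C\kappa)$. Its contribution to $\mathrm{Reg}_T$ is thus at most $C\kappa^3L_T/G$. In particular, the start-up and the first survey of the loop contribute at most $(k/s)^CL_T$.

For any $g>0$, the surveys of the loop with $G\ge g$ contribute at most $C\kappa^3L_T/g$, since the scales are geometric. The others contribute at most $3gT$. The choice $g=(\kappa^3L_T/T)^{1/2}$ proves item 1.

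For item 2, leave the loop after its first survey with $G\le g$, zoom once, and remain at $c'$. This move is monotone by Lemma III.4, and $c'$ has gap at most $2\varepsilon\le C\sqrt k\,g/\kappa$. Either that survey was the first of the loop, or it has $G\ge g/(6K)$. In both cases,
$$\mathrm{Reg}_T\le(k/s)^CL_T+C\kappa^3L_T/g+CT\sqrt k\,g/\kappa .$$
Choose $g=\kappa^2k^{-1/4}(L_T/T)^{1/2}$. ∎

## V. Limits of monotone descent

We turn to Problem 1(c). Measurements dissipate the statistical uncertainty about the current cost. That uncertainty can be replenished only by moving, and a safe move must descend by an amount comparable to the uncertainty it adds. We first make this precise.

### A. A dissipation inequality

We write $\operatorname{sd}$ for standard deviation and $I(\cdot\,;\cdot)$ for mutual information in nats.

**Lemma V.1 (Effect of one measurement).** *Let $X$ take values in an interval of length one, and put $v=\operatorname{sd}(X)$. Let $Y=X+w$, where $w$ is independent of $X$ and distributed as in Assumption 3. Then*
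$$I(X;Y)\le2v^\alpha,\qquad\mathbb E\operatorname{sd}(X\mid Y)\le v-\tfrac14v^{1+\alpha}.$$

*Proof.* We may assume $\mathbb EX=0$ and $v>0$. Then $|X|\le1$ and $v\le1/2$. For any function $g$, Cauchy–Schwarz gives
$$\operatorname{Var}\mathbb E[X\mid Y]\ge(\mathbb E[Xg(Y)])^2/\mathbb E[g(Y)^2].$$
For Gaussian noise take $g(y)=y$. For uniform noise take $g(y)=\mathbf 1_{y>1}-\mathbf 1_{y<-1}$, for which $\mathbb E[g(Y)\mid X]=X/2$ and $\mathbb E[g(Y)^2\mid X]=|X|/2$. In both cases the right-hand side is at least $v^{2+\alpha}/2$. Therefore
$$\mathbb E\operatorname{sd}(X\mid Y)\le(v^2-v^{2+\alpha}/2)^{1/2}\le v-v^{1+\alpha}/4 .$$

For Gaussian noise, $I(X;Y)\le\frac12\ln(1+v^2)\le2v^2$. For uniform noise, let $f$ be the probability density equal to $(1-v)/2$ on $[-1,1]$ and to $\frac12e^{-(|y|-1)/v}$ elsewhere. Since $\mathbb E(|Y|-1)_+=v^2/4$,
$$I(X;Y)\le\mathbb E\ln\frac{1/2}{f(Y)}\le-\ln(1-v)+\frac v4\le2v.\qquad∎$$

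Now draw $\hat\gamma$ from a compactly supported log-concave distribution, such that each $\hat\phi(z)$ ranges over an interval of length at most one. Fix a procedure, a horizon $T$, and a positive function $R$. Let $\mathcal E$ be the event that
$$\hat\phi(z_1)\ge\dots\ge\hat\phi(z_T)\qquad\text{and}\qquad\mathrm{Reg}_N\le R(N)\ \text{ for all }N\le T.\tag{4}$$
Let $\mathcal F_t$ be generated by the seed and $y_1,\dots,y_t$, and define
$$v_t=\operatorname{sd}(\hat\phi(z_t)\mid\mathcal F_{t-1}),\qquad e_t=\mathbf 1\{\mathbb P(\mathcal E\mid\mathcal F_j)\ge\tfrac12\text{ for all }0\le j<t\}.$$
The indicator $e_t$ is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$. The maximal inequality for the martingale $\mathbb P(\mathcal E^c\mid\mathcal F_j)$ gives
$$\mathbb P(e_T=0)\le2\,\mathbb P(\mathcal E^c).\tag{5}$$

**Theorem V.2 (Dissipation inequality).** *In this setting, under Assumption 3 and for arbitrary continuous basis functions, every $N\le T$ satisfies*
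$$\sum_{t=1}^Nt\,\mathbb E[e_tv_t^{1+\alpha}]\le64\sum_{t=1}^Nt^{-1/\alpha}+256R(N).$$

*Proof.* For $2\le t\le T$, let $\Delta_t=\hat\phi(z_{t-1})-\hat\phi(z_t)$ and $p_t=\operatorname{sd}(\Delta_t\mid\mathcal F_{t-1})$. Both noise densities are log-concave, so the posterior of $\hat\gamma$ is log-concave. Given $\mathcal F_{t-1}$, the descent $\Delta_t$ is linear in $\hat\gamma$ and hence log-concave as well.

A real log-concave variable with standard deviation $p>0$ has density at most $1/p$ [17, Lem. 5.5]. Thus $\mathbb P(|\Delta_t|<p_t/8\mid\mathcal F_{t-1})\le1/4$. On $\mathcal E$ we have $\Delta_t\ge0$. If $e_t=1$, the event $\mathcal E\cap\{\Delta_t\ge p_t/8\}$ therefore has conditional probability at least $1/4$. It follows that
$$\mathbb E[e_tp_t]\le32\,\mathbb E[\mathbf 1_{\mathcal E}\Delta_t].$$
Summation by parts gives $\sum_{t=1}^{N-1}t\Delta_{t+1}\le\mathrm{Reg}_N$, and so
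$$\sum_{t=1}^{N-1}t\,\mathbb E[e_{t+1}p_{t+1}]\le32R(N).\tag{6}$$

Put $V_t=\mathbb E[e_tv_t]$ and $W_t=\mathbb E[e_tv_t^{1+\alpha}]$. By the triangle inequality, $v_{t+1}\le\operatorname{sd}(\hat\phi(z_t)\mid\mathcal F_t)+p_{t+1}$. Lemma V.1, applied conditionally on $\mathcal F_{t-1}$, now gives
$$\tfrac14W_t\le V_t-V_{t+1}+\mathbb E[e_{t+1}p_{t+1}]\quad(t<N),\qquad\tfrac14W_N\le V_N.$$
Multiply the $t$-th inequality by $t$ and sum. Write $Z=\sum_{t\le N}tW_t$ and $\sigma=\sum_{t\le N}t^{-1/\alpha}$. Using (6), then $V_t\le W_t^{1/(1+\alpha)}$ and Hölder's inequality, we obtain
$$Z\le4\sum_{t\le N}V_t+128R(N)\le4Z^{1/(1+\alpha)}\sigma^{\alpha/(1+\alpha)}+128R(N).$$
If $Z>256R(N)$, this forces $Z\le8^{(1+\alpha)/\alpha}\sigma\le64\sigma$. ∎

### B. Lower bounds on the regret

All three lower bounds use one family of linear models. Let $d=k-1$ and $\mu\in(0,1]$. The model $\mathcal M_\mu$ has the $k$ coordinates as basis functions, with
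$$\mathcal S=\{(x,\xi)\in\mathbb R^d\times\mathbb R:\|x\|\le1,\ \mu\|x\|^2\le\xi\le4\},\qquad\hat\phi(x,\xi)=\frac{\xi-2\mu\theta^\top x}8 .$$
The unknown is $\theta$, with $\|\theta\|\le1$. Assumptions 1 and 2 hold with $m=1$, $z_0=(0,4)$, $c_0=(0,0)$ and $s=1/2$. The minimum is $-\mu\|\theta\|^2/8$, so
$$\hat\phi(x,\xi)-\phi^*\ge\mu\|x-\theta\|^2/8.\tag{7}$$
A procedure *guarantees $R$ up to time $T$* if, for every value of the unknown parameter, (4) holds with probability at least $5/6$. The procedure may know $T$ and $\mu$.

**Theorem V.3 (Lower bounds).** *There are absolute constants $c_*>0$ and $k_0$ such that the following hold for $k\ge k_0$ under Assumption 3.*

1. *Let the noise be uniform and $T\ge k^3$. Any constant $R$ guaranteed up to time $T$ on $\mathcal M_1$ satisfies $R\ge c_*k^2\ln T$.*
2. *Let the noise be Gaussian, $T\ge k^{5/2}$ and $\mu=d^{5/4}/\sqrt T$. Any constant $R$ guaranteed up to time $T$ on $\mathcal M_\mu$ satisfies $R\ge c_*k^{5/4}\sqrt T$.*
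3. *Let the noise be Gaussian, $B\ge1$, $Q\ge0$ and $T\ge(Bk)^8$. If $R(N)=B+Q\sqrt N$ is guaranteed up to time $T$ on $\mathcal M_1$, then $Q\ge c_*k^{3/2}$.*

*Proof.* Let $r\in(0,1]$. Draw $\theta$ from $\mathcal N(0,\frac{r^2}{4d}I)$, conditioned on $\|\theta\|\le r$. The conditioning event has probability at least $3/4$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. Hence each ball of radius $\delta$ has prior probability at most $(5\delta/r)^d$.

Each posterior is this Gaussian density multiplied by a log-concave function. By the Brascamp–Lieb inequality [18], its covariance is at most $\frac{r^2}{4d}I$. Thus
$$v_t^2\le\frac{\mu^2r^2}{64d}.\tag{8}$$

Let $\mathcal D$ consist of the seed and $y_1,\dots,y_T$, where $y_t$ is erased whenever $e_t=0$. Each $e_t$ is determined by the earlier entries of $\mathcal D$, and if $e_t=1$ then nothing has been erased yet. The chain rule and Lemma V.1 therefore give
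$$I(\theta;\mathcal D)\le2\sum_{t\le T}\mathbb E[e_tv_t^\alpha].$$

Write $z_T=(x_T,\xi_T)$. The estimate $\tilde\theta=e_Tx_T$ is a function of $\mathcal D$. By (5), the event $\mathcal E\cap\{e_T=1\}$ has probability at least $1/2$. On this event the gap of $z_T$ is at most $R(T)/T$, so (7) gives $\|\tilde\theta-\theta\|\le\delta$ with $\delta^2=8R(T)/(\mu T)$. If $\theta$ and $\mathcal D$ were independent, this accuracy would have probability at most $(5\delta/r)^d$. Fano's inequality, that is, data processing for this event, yields $I(\theta;\mathcal D)\ge\frac d2\ln\frac r{5\delta}-\ln2$. Altogether,
$$\frac d4\ln\frac{r^2\mu T}{200R(T)}\le\ln2+2\sum_{t=1}^T\mathbb E[e_tv_t^\alpha].\tag{9}$$

For Gaussian noise we need one more estimate. Let $1\le N<N'\le T$. Jensen's and Hölder's inequalities, the bound $\sum_{t>N}t^{-2}\le1/N$, and Theorem V.2 give
$$\sum_{N<t\le N'}\mathbb E[e_tv_t^2]\le\big(128\sqrt{N'}+256R(N')\big)^{2/3}N^{-1/3}.\tag{10}$$
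In what follows, $d$ is sufficiently large.

*Item 1.* Take $r=1$. We may assume $R\le d^2\ln T$. Since $T\ge d^3$, we have $T/(200R)\ge T^{1/4}$, so the left side of (9) is at least $\frac d{16}\ln T$. Put $\sigma=\sum_{t\le T}1/t\le2\ln T$. By Cauchy–Schwarz and Theorem V.2,
$$\sum_{t\le T}\mathbb E[e_tv_t]\le\sqrt{\sigma(64\sigma+256R)}.$$
Hence $\frac d{16}\ln T\le\ln2+32\ln T+46\sqrt{R\ln T}$, which proves the claim.

*Item 2.* Take $r=1$. Suppose that $R\le c_1d^{5/4}\sqrt T=c_1\mu T$, where $c_1\le1/(200e)$. The left side of (9) is then at least $d/4$. Let $N=\lceil T/\sqrt d\,\rceil$. By (8), the terms with $t\le N$ contribute at most $d/16$ to the right side. By (10), the remaining terms contribute at most
$$2\big(128+256c_1d^{5/4}\big)^{2/3}d^{1/6},$$
which is at most $d/16$ if $c_1$ is a small enough absolute constant. This gives $d/4\le\ln2+d/8$, a contradiction.

*Item 3.* Take $r=1/B$. We may assume $Q\le d^{3/2}$, so that $R(T)\le2d^{3/2}\sqrt T$. Since $T^{1/4}\ge B^2k^2$,
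$$\frac{r^2T}{200R(T)}\ge\frac{\sqrt T}{400B^2d^{3/2}}\ge T^{1/4}.$$
The left side of (9) is thus at least $\frac d{16}\ln T$. Let $N_0=\lceil B^2\rceil$. By (8), the terms with $t\le N_0$ contribute at most $1$ to the right side.

Split the remaining terms into blocks $(N,\min(2N,T)]$ with $N=2^jN_0$. Since $B\le\sqrt N$, inequality (10) bounds each block by $C(1+Q)^{2/3}$, with $C$ absolute. There are at most $1+\log_2T$ blocks, so
$$\frac d{16}\ln T\le2+C(1+Q)^{2/3}\ln T .$$
This implies $Q\ge c_*k^{3/2}$. ∎

By Markov's inequality, an almost surely monotone procedure with worst-case expected regret $\bar R$ at time $T$ guarantees the constant $6\bar R$. Item 1 therefore shows that the coefficient $k^2$ in Theorem IV.2 is optimal. Items 2 and 3 match the two bounds of Theorem IV.3 up to logarithmic factors.

## VI. Comparisons and an example

**Remark VI.1 (The price of monotonicity).** Without monotonicity one can use standard phased elimination [7, Ch. 22]. Suppose that a compact set $\mathcal R$ contains a minimizer and has gaps at most $G$. Resolve the points of Lemma III.1 to precision $G/(12\sqrt k)$, so that $U\le G/4$ on $\mathcal R$. The set $\{z\in\mathcal R:\phi^-(z)\le\min_{\mathcal R}\phi^+\}$ still contains a minimizer and has gaps at most $G/2$.

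Under uniform noise each round costs $O(k^{3/2})$ in expectation, so the regret is $O(k^{3/2}\ln T)$. Under Gaussian noise the same method gives $O(k\sqrt{TL_T})$. In the worst case, monotonicity thus costs a factor of order at least $\sqrt k$ under uniform noise. Under Gaussian noise it costs, up to logarithms, $k^{1/4}$ with a known horizon and $\sqrt k$ without one. •

**Remark VI.2 (The value of the horizon).** Consider $\mathcal M_1$ with Gaussian noise and large $k$. Choose $B$ and then $T$ as sufficiently large fixed powers of $k$. For each $N\le T$, Theorem IV.3 gives a procedure that, with probability $5/6$, is monotone and satisfies
$$\mathrm{Reg}_N\le B+Ck^{5/4}(\ln k)^{3/2}\sqrt N .$$
By Theorem V.3, no single procedure guarantees this for all $N\le T$. The usual remedy of restarting with a doubled horizon is unavailable, because a restart raises the cost. •

**Example VI.3 (Quadratic costs).** The example of [1] uses the basis $1,x_1,\dots,x_n,x^\top x$ with $n=2$. For general $n$, consider
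$$\hat\phi(x)=(\|x\|^2-2\theta^\top x)/8,\qquad\|x\|\le1,\quad\|\theta\|\le1/4,$$
under uniform noise. Assumptions 1 and 2 hold with $m=2$, a unit vector $z_0$, $c_0=0$ and $s=1/16$. Any method that keeps measuring on translates of a fixed pattern of two or more points has regret linear in $T$, by strong convexity. Theorem IV.2 gives a monotone procedure with expected regret at most $(n+2)^C+Cn^2\ln T$.

Conversely, a procedure for this problem is a procedure for $\mathcal M_1$ that always chooses $\xi=\|x\|^2$. The proof of item 1 of Theorem V.3 applies with $r=1/4$. For large $n$, the coefficient $n^2$ is therefore optimal for these quadratics as well. •

## VII. Conclusions

Given one certified descent step, a convex polynomial cost can be minimized from noisy data without ever measuring a worse point. This holds with certainty under uniform noise and with high probability under Gaussian noise. For fixed degree, we determined the leading term of the worst-case regret, up to constants in the first case and up to logarithms in the second. Monotonicity costs a power of the number of parameters, and under Gaussian noise that power depends on whether the horizon is known.

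Several questions remain. We have not optimized the start-up term or the dependence on the degree. Our procedures are efficient in measurements, but we make no claim about computation, and Lemma III.1 involves a design problem that may be hard for nonlinear bases. Finally, the dissipation inequality holds for all continuous bases, while the survey relies on (P1) and (P2). It would be interesting to characterize the bases for which the same rates can be attained.
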